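# Tight Lower Bounds for Two-Layer Regression with Nonlinear Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax and ReLU are two basic nonlinear units of large language models. Deng, Song and Xie combined them in a regularized two-layer regression problem. They stated that a damped Newton method reaches loss error $\epsilon$ in $O(N^2\log(1/\epsilon))$ iterations, where $N$ bounds the ratio between any two Hessians.

We determine what their hypotheses allow. In the worst case over the dimensions and the width, the optimal number of Jacobian queries is
$$\exp\Big(\Theta\big(\epsilon^{-1/2}\log(1+(N\sqrt\epsilon)^{1/5})\big)\Big).$$
For fixed large $N$, this is $\exp(\Theta(\epsilon^{-2/5}))$. The lower bound is unconditional and covers adaptive randomized algorithms that receive exact answers. In particular, the stated Newton rate is false.

When the weights are given explicitly, the optimal running time is $N^{\Theta(1/\sqrt\epsilon)}$ up to polynomial factors, assuming ETH. Under Gap-ETH, this holds for each fixed large $N$.

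## 1 Introduction

**Nonlinear units.** A transformer alternates attention layers, which use the softmax function, with feed-forward layers, which use an activation such as ReLU. A line of work isolates these units in regression problems that are simple enough to analyze [DLS23, DSX23].

**Definition 1 (Softmax and ReLU).** For a vector $z$, let $\mathrm{Softmax}(z)_i:=e^{z_i}/\sum_j e^{z_j}$ and $\phi(z)_i:=\max\{0,z_i\}$.

**Two-layer regression.** Deng, Song and Xie [DSX23] compose the two units and regularize the input of the softmax.

**Definition 2 (Softmax-ReLU regression [DSX23]).** Let $A_1\in\mathbb R^{n\times d}$, $A_2\in\mathbb R^{m\times n}$ and $b,w\in\mathbb R^m$. Write $G(x):=A_2\phi(A_1x)$ and $W:=\mathrm{diag}(w)$. The task is to minimize, over $x\in\mathbb R^d$,
$$L_{\rm reg}(x):=\tfrac12\|\mathrm{Softmax}(G(x))-b\|^2+\tfrac12\|WG(x)\|^2 .$$

Their hypotheses make the Hessian positive definite on every activation region, and they keep the ratio of any two Hessians below a number $N$. From this they derive a global linear rate that does not depend on $n$, $m$ or $d$. We ask for the best guarantee that these hypotheses support. Our results are the following.

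- We determine the query complexity in terms of $d,m,N,\epsilon$, up to a constant factor in the exponent (Theorem 9).
- For fixed $N$, the worst case is $\exp(\Theta(\epsilon^{-2/5}))$ queries (Corollary 10). No step size, acceleration or Hessian sampling scheme can restore a linear rate.
- For explicit inputs, grid search takes time $N^{O(1/\sqrt\epsilon)}$, and this is conditionally optimal (Theorem 12). For fixed $N$, queries and time therefore have different exponents, $2/5$ and $1/2$.

**Roadmap.** Section 2 fixes notation and Section 3 describes the model. Section 4 treats queries and Section 5 treats running time. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The unit sphere of $\mathbb R^d$ is $\mathbb S$. For a cone $S$, $\mathrm{vol}(S)$ is the fraction of $\mathbb S$ that it covers. The vector $\mathbf 1[z]$ indicates the positive entries of $z$. Constants in $O,\Omega,\Theta$ are absolute.

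A network $G(x)=A_2\phi(A_1x)$ has *cost* $\|A_1\|\|A_2\|$ and *Jacobian* $C(x):=A_2\,\mathrm{diag}(\mathbf 1[A_1x])A_1$.

An *even network* is a finite sum $g(x)=\sum_jc_j|\langle v_j,x\rangle|$. Its cost is $\|c\|\|V\|$, where $V$ has rows $v_j$. We put $g^*:=\max_{\mathbb S}g$ and $\nabla g(x):=\sum_jc_j\,\mathrm{sign}(\langle v_j,x\rangle)v_j$, with $\mathrm{sign}(0)=0$.

Our rates use the function
$$\Phi(d,t):=d\log(1+t/\sqrt d).$$

## 3 Model Overview

### 3.1 Admissible instances

The next definition collects the hypotheses of the loss-convergence theorem in [DSX23, Section 5.2].

**Definition 3.** An instance is *$N$-admissible* if there are $R>4$ and $l,f,\xi,\theta>0$ such that the following conditions hold.

- $\|A_1\|\le R$, $\|A_2\|\le R$ and $\|b\|\le1$.
- $A_1$ and $A_2$ have full rank, $m\ge d$, $n\ge\xi m$, and $1/\xi<\theta<1$.
- For every $x\ne0$, at least $\theta n$ units are active.
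- For every $x\neq 0$ and every $i$, we have $20+l/\sigma_{\min}(C(x))^2\le w_i^2\le f$.
- $R^4(16+f)/l\le N$.

We have made two points explicit. No instance satisfies the pointwise conditions at $x=0$, because $C(0)=0$, so we impose them everywhere else. Also, the Hessian has rank at most $m$, so a Newton step requires $m\ge d$.

Since $G(x)=C(x)x$, admissibility gives
$$\|WG(x)\|\ge\sqrt l\,\|x\|\qquad\text{and}\qquad \mathrm{cost}(WG)\le\sqrt f R^2\le\sqrt{Nl}.\tag{1}$$

### 3.2 Queries

A point is an *$\epsilon$-minimizer* if its loss is at most $\min L_{\rm reg}+\epsilon$.

**Definition 4 (Query complexity).** An algorithm is given $d,m,b,w,R,l,f,N,\epsilon$. It may choose points $x$ adaptively and at random, and it receives $C(x)$ exactly. The width $n$ is finite but is not disclosed. Let $Q(d,m,N,\epsilon)$ be the least number of queries that suffices to output an $\epsilon$-minimizer with probability $2/3$ on every $N$-admissible instance.

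One query determines $G(x)$, the loss, and the gradient and Hessian formulas of [DSX23]. Thus one Newton iteration, exact or subsampled, costs one query.

## 4 Query Complexity

In this section, we give one ingredient for the upper bound and three for the lower bound. We then state the main result.

### 4.1 Upper bound

Within the relevant region, the softmax has slope $O(1/m)$. It is therefore enough to know $WG$ to relative accuracy about $\epsilon m^2$. The spectral bounds let us learn it to this accuracy without covering the sphere.

**Lemma 5 (Informal version of Lemma C.1).** A network of cost $1$ can be recovered within $\delta$ everywhere on $\mathbb S$ from $\exp(O(\Phi(d,1/\delta)))$ evaluations.

### 4.2 Lower bound

We first build a spike that has small cost and small support.

**Lemma 6 (Informal version of Lemma D.2).** Even networks of cost $O(t)$ approximate a function that equals $1$ at one point of $\mathbb S$ and vanishes outside a cone of volume $\exp(-\Omega(\Phi(d,t)))$.

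The finite approximations do not vanish exactly outside the cone, and exact answers could reveal the error. We cover this error with a small random network.

**Lemma 7 (Informal version of Lemma E.1).** Maximizing an even network of cost $\kappa$ on $\mathbb S$ to accuracy $\delta$ takes $\exp(\Omega(\Phi(d,\kappa/\delta)))$ gradient queries.

Finally, we transfer this to the regression problem.

**Lemma 8 (Informal version of Lemma F.1).** Maximizing an even network of cost $\kappa$ reduces to solving an $O(\kappa^2)$-admissible instance.

### 4.3 Main result

**Theorem 9 (Query complexity).** There are absolute constants $c_0,d_0>0$ such that the following holds for every $N\ge3200$. Let
$$E:=d\log\Big(1+\frac{\sqrt N}{\epsilon m^2\sqrt d}\Big).$$

- Part 1. If $\epsilon\ge1/m^2$, then $x=0$ is an $\epsilon$-minimizer.
- Part 2. If $\epsilon<1/m^2$, then $Q(d,m,N,\epsilon)\le e^{O(E)}$. Nonadaptive evaluations of $G$ suffice.
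- Part 3. If $\epsilon\le c_0/m^2$, $d\ge d_0$ and $m\ge d+2$, then $Q(d,m,N,\epsilon)\ge e^{\Omega(E)}$.

**Corollary 10 (Dimension-free rate).** For $N\ge3200$ and $\epsilon$ below an absolute constant,
$$\log\sup_{d,m}Q(d,m,N,\epsilon)=\Theta\Big(\epsilon^{-1/2}\log\big(1+(N\sqrt\epsilon)^{1/5}\big)\Big).$$
When $N\le\epsilon^{-1/2}$, the right side is $\Theta(N^{1/5}\epsilon^{-2/5})$.

*Proof.* See Appendix G for both statements. ∎

The exponent $2/5$ comes from a balance. Take $m\approx d$ and $k=\sqrt N/(\epsilon d^{3/2})$. Then $E$ is roughly $\min\{k,d\}$, which is largest at $d=(\sqrt N/\epsilon)^{2/5}$.

**Remark.** By (1), a starting point of norm $(Nl)^{-1/2}$ has loss at most $5/2$. The theorem in [DSX23, Section 5.2] would therefore give $Q=O(N^2\log(1/\epsilon))$, which Corollary 10 refutes. Its proof infers convexity from the Hessians inside the activation regions. These Hessians do not control the jumps of the gradient between regions. The other convergence theorem of [DSX23] assumes a fixed ReLU state on a ball around the origin, which forces $A_1=0$.

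## 5 Running Time

In this section, the instance is given explicitly with rational entries. We use the randomized, bounded-occurrence forms of two standard hypotheses.

**Assumption 11.** *ETH* [IPZ01]: there are constants $\alpha,\Delta>0$ such that no randomized $O(2^{\alpha v})$-time algorithm decides satisfiability of 3-CNF formulas on $v$ variables, each occurring at most $\Delta$ times.

*Gap-ETH* [Din16, MR17]: for some constant $\gamma>0$, this remains true when every assignment to an unsatisfiable input is promised to violate at least a $\gamma$ fraction of the clauses.

**Theorem 12 (Running time).** Consider finding an $\epsilon$-minimizer of an $N$-admissible instance, where $N\geq 2$.

- Part 1. Time $N^{O(1/\sqrt\epsilon)}\mathrm{poly}(\text{input size})$ suffices.
- Part 2. Under ETH, there is $c>0$ such that time $N^{c/\sqrt\epsilon}\mathrm{poly}(\text{input size})$ does not suffice.
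- Part 3. Under Gap-ETH, there are $c,N_1>0$ such that the same lower bound holds for each fixed $N\ge N_1$.

*Proof.* See Appendix H. ∎

## 6 Related Work

**Stable Hessians.** For smooth convex functions, [KSJ18] proved a Newton rate that is quadratic in the Hessian ratio. [CJJ+20] obtained a linear dependence by acceleration. The argument of [DSX23] adapts a related analysis from [LLH+23]. All of these arguments need convexity on the whole domain.

**Bump functions.** Hiding a bump is the classical route to lower bounds in global optimization [NY83]. [OWSS19] showed that infinite-width two-layer networks represent compactly supported bumps. The closest earlier construction is due to Wojtowytsch [Woj22], who obtained radial bumps with weight-decay norm linear in the dimension. The use of vanishing moments in odd dimension in Appendix D appears there. We need a bound on spectral norms instead, and we obtain it from rapidly decaying weights and an average over coordinate blocks. We also need finite networks that withstand exact adaptive queries.

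**Uniform recovery.** [DM23] ruled out uniform recovery of bounded-norm two-layer networks from polynomially many noisy random samples. [CLW23] characterized uniform recovery in kernel spaces through eigenvalue decay, and [BGV22] proved lower bounds for deeper networks. [CKM21] learn two-layer networks in mean square with a number of queries polynomial in the width. Our estimator follows the idea of replacing $|t|$ by a polynomial and estimating that polynomial without bias [LNS99]. See [GKKT17] for polynomial approximation in ReLU learning.

**Hardness of network verification.** Deciding whether a two-layer ReLU network takes a positive value is NP-hard [FGS24], and under ETH it needs time $n^{\Omega(d)}$ [FGHS25]. Like [FGHS25], we encode discrete choices by univariate piecewise linear functions and then homogenize. Our reduction also keeps the cost independent of the dimension, which gives a tight bound in $N$ and $\epsilon$. We know of no earlier published lower bound for the problem in Definition 3.

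## 7 Conclusion

Well-conditioned Hessians do not make softmax-ReLU regression easy. The hypotheses of [DSX23] do give a guarantee that is independent of the dimensions. For fixed $N$, that guarantee is $\exp(\Theta(\epsilon^{-2/5}))$ queries and, under Gap-ETH, $\exp(\Theta(\epsilon^{-1/2}))$ time.

The hard instances for running time have polynomial size. The hard instances for queries come from a limiting argument, and we do not bound their width. The query complexity at a given, known width remains open.

# Appendix

**Roadmap.** Appendix A lists basic facts, and Appendix B bounds the softmax loss. Appendix C gives the recovery algorithm. Appendices D, E and F build the spike, hide it, and embed it in an admissible instance. Appendix G proves the query bounds, and Appendix H proves the time bounds.

## A Preliminary

**Fact A.1.** For $c\in[0,1]$, we have $\Phi(d,ct)\ge c\,\Phi(d,t)$. For $t\ge1$, we have $\Phi(d,t)\ge\sqrt d\log2$ and $e^{\Phi(d,t)}\ge t\sqrt d$.

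*Proof.* The first two claims follow from concavity. The third is Bernoulli's inequality. ∎

**Fact A.2 (Cost).**

- Part 1. A network of cost $\kappa$, of either kind, is $\kappa$-Lipschitz.
- Part 2. An even network $g$ of cost $\kappa$ is a ReLU network of cost $2\kappa$ with Jacobian $\nabla g^\top$.
- Part 3. A sum of networks can be represented with cost at most the sum of their costs, and with Jacobian equal to the sum of their Jacobians.
- Part 4. If $v$ is a finitely supported random vector, then $x\mapsto\mathbb E|\langle v,x\rangle|$ is an even network of cost $\|\mathbb E vv^\top\|^{1/2}$.

*Proof.* Part 1 is immediate, and Part 2 uses $|z|=\phi(z)+\phi(-z)$.

For Part 3, move a positive factor between the layers of each summand so that they have equal norms. This changes neither the function nor the Jacobian. Squared spectral norms are subadditive under concatenation, which gives the claim.

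For Part 4, give an atom $v_j$ of mass $p_j$ the row $\sqrt{p_j}v_j$ and the coefficient $\sqrt{p_j}$. ∎

**Fact A.3 (Spherical harmonics [AH12, Gro96]).** Let $d\ge3$, let $\omega$ be uniform on $\mathbb S$, and let $a,x\in\mathbb S$. Let $P_j$ be the Legendre polynomials in dimension $d$, normalized by $P_j(1)=1$.

- The variables $P_j(\omega_1)$ are orthogonal, and $\mathbb E P_j(\omega_1)^2=1/n_j$, where $\binom{j+d-2}{j}\le n_j\le\binom{j+d}{d}$.
- $zP_j(z)=\frac{j+d-2}{2j+d-2}P_{j+1}(z)+\frac{j}{2j+d-2}P_{j-1}(z)$. Hence every monomial is a convex combination of the $P_j$.
- For even $j$, we have $\mathbb E\big[|\langle a,\omega\rangle|P_j(\langle x,\omega\rangle)\big]=\mu_jP_j(\langle a,x\rangle)$. Here $\mu_0=\mathbb E|\omega_1|\ge\sqrt{2/(\pi d)}$ and $|\mu_{j+2}/\mu_j|=|j-1|/(j+d+1)$.

## B Bounds for Basic Functions

In this section, we bound the loss as a function of the network output. Define
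$$F_0(z):=\tfrac12\|\mathrm{Softmax}(z)-b\|^2,\qquad F(z):=F_0(z)+\tfrac12\|Wz\|^2,$$
so that $L_{\rm reg}=F\circ G$. If $m=1$, then $F_0$ is constant and $x=0$ is optimal. We therefore assume $m\ge2$.

**Lemma B.1.** If $\|b\|\le1$ and $w_i^2\ge20$ for all $i$, we have

- Part 1. If $\|z\|\le1/2$, then $\|\nabla F_0(z)\|\le6/m$ and $\|\nabla^2F_0(z)\|\le14/m$.
- Part 2. If $F(z)\le F(0)$, then $\|z\|\le1/2$, $\|Wz\|\le3/m$ and $F(0)-F(z)\le1/m^2$.
- Part 3. If $\|Wz\|,\|Wz'\|\le4/m$, then $|F(z)-F(z')|\le\frac6m\|W(z-z')\|$.

*Proof.* **Proof of Part 1.** Let $s=\mathrm{Softmax}(z)$, so that $\|s\|_\infty\le e/m$. For a unit vector $v$, put $\bar v=\sum_is_iv_i$ and $V=\sum_is_i(v_i-\bar v)^2\le\|s\|_\infty$. The derivatives along $v$ are
$$s_i'=s_i(v_i-\bar v),\qquad s_i''=s_i\big((v_i-\bar v)^2-V\big).$$
Thus $\|s'\|\le\|s\|_\infty$ and $\|s''\|_1\le2\|s\|_\infty$. Since $\|s-b\|\le2$, we get $|F_0'|\le2\|s\|_\infty$ and $|F_0''|\le5\|s\|_\infty$.

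**Proof of Part 2.** We have $10\|z\|^2\le F(0)\le2$, so Part 1 applies. It gives
$$0\le F(0)-F(z)\le\frac{6}{\sqrt{20}\,m}\|Wz\|-\frac12\|Wz\|^2,$$
and both remaining bounds follow.

**Proof of Part 3.** On the ball $\|y\|\le4/m$, we have $\|W^{-1}y\|\le1/2$. So the gradient of $y\mapsto F(W^{-1}y)$ has norm at most $\frac{6}{\sqrt{20}\,m}+\frac4m\le\frac6m$. ∎

## C Uniform Recovery

In this section, we recover a network with a number of evaluations that is independent of $n$ and $m$.

**Lemma C.1.** Let $G$ have cost at most $1$, and let $\delta\in(0,1]$. From $\exp(O(\Phi(d,1/\delta)))$ nonadaptive evaluations of $G$, one can construct a function $\widehat G$ on $\mathbb S$ that takes finitely many values. With probability at least $2/3$, it satisfies $\sup_{\mathbb S}\|\widehat G-G\|\le\delta$.

*Proof.* By adding unused coordinates, assume $d\ge3$. The linear map $G(x)-G(-x)=A_2A_1x$ is found with $2d$ evaluations. It remains to estimate $H(x):=G(x)+G(-x)=A_2|A_1x|$, which has norm at most $1$ on $\mathbb S$.

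**The kernel.** Let $k$ be the least even integer with $k\ge10\sqrt d/\delta$. Truncate the Chebyshev series of $|z|$:
$$p(z):=\frac2\pi+\frac4\pi\sum_{i=1}^{k/2}\frac{(-1)^{i-1}}{4i^2-1}T_{2i}(z).$$
The tail telescopes, so $|p(z)-|z||\le1/k$ on $[-1,1]$. Write $p=\sum_j\beta_jP_j$, where $j\le k$ is even, and define $K:=\sum_j(\beta_j/\mu_j)P_j$.

**Bias.** By Fact A.3, $\mathbb E[K(\langle x,\omega\rangle)|\langle a,\omega\rangle|]=p(\langle a,x\rangle)$ for $a,x\in\mathbb S$. Therefore
$$\big\|\mathbb E[K(\langle x,\omega\rangle)H(\omega)]-H(x)\big\|\le\frac{\|A_2\|\|A_1\|_F}{k}\le\frac{\sqrt d}{k}\le\frac\delta{10},$$
where the first step applies the identity to each row of $A_1$, and the second uses $\|A_1\|_F\le\sqrt d\|A_1\|$.

**Second moment.** Put $B_j:=\binom{j+d-2}{j}\mu_j^2$. Then
$$\frac{B_{j+2}}{B_j}=\frac{(j+d-1)(j+d)}{(j+d+1)^2}\cdot\frac{(j-1)^2}{(j+1)(j+2)}.$$
This ratio is at least $1/6$ for $j=0$, and at least $(\frac{j-1}{j+1})^5$ for $j\ge2$. Telescoping gives $n_j\mu_j^2\ge B_j\ge1/(10dk^5)$ for even $j\le k$. Hence
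$$\mathbb EK(\omega_1)^2=\sum_j\frac{\beta_j^2}{n_j\mu_j^2}\le10dk^5\sum_j\beta_j^2 .$$

We bound the last sum in two ways.

- The absolute monomial coefficients of $T_j$ sum to at most $3^j$, so those of $p$ sum to at most $2\cdot3^k$. Monomials are convex combinations of the $P_j$, so $\sum_j\beta_j^2\le4\cdot9^k$.
- We have $\sum_j\beta_j^2/n_j=\mathbb Ep(\omega_1)^2\le4$, so $\sum_j\beta_j^2\le4\binom{k+d}{d}$.

Use the first bound if $k\le d$ and the second if $k>d$. In either case the sum is $\exp(O(d\log(1+k/d)))$. By Fact A.1, $\mathbb EK(\omega_1)^2\le\exp(O(\Phi(d,1/\delta)))$.

**Sampling.** We use the median-of-means method [NY83]. Fix a $\delta/10$-net of $\mathbb S$ with at most $(30/\delta)^d$ points. Draw $O(d\log(30/\delta))$ independent batches, each with $\lceil1000\,\mathbb EK(\omega_1)^2/\delta^2\rceil$ uniform points, and evaluate $H$ at all of them.

For a net point $x$, call a batch good if its mean of $K(\langle x,\omega\rangle)H(\omega)$ is within $\delta/10$ of the expectation. By Chebyshev's inequality, each batch is good with probability at least $0.9$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ every net point has a strict majority of good batches.

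For each net point, select a batch mean that is within $\delta/5$ of a strict majority of the batch means. It is within $3\delta/10$ of the expectation, and so within $4\delta/10$ of $H(x)$. Averaging it with the linear part estimates $G(x)$ within $\delta/5$. Extending by the nearest net point adds at most $\delta/10$. Fact A.1 absorbs the polynomial factors in the number of evaluations. ∎

## D Construction of the Spike

In this section, we choose weights that annihilate even polynomials but not $|s|$. We then build the spike from them.

### D.1 Weights

**Lemma D.1.** For every integer $q\ge1$, there are weights $\nu_s$, indexed by $s\in\{0,\frac14,\frac12,1,2,\dots,q\}$, such that

- $\sum_s\nu_sp(s)=0$ for every even polynomial $p$ of degree at most $2q$;
- $\sum_s|\nu_s|(1+s)\le4$;
- $\beta:=\sum_s\nu_ss\ge1/60$.

*Proof.* Let $\nu_0=-1$. For $s\ne0$, let $\nu_s=\prod_{s'\ne0,s}(1-s^2/s'^2)^{-1}$. The first claim is Lagrange interpolation at $0$ in the variable $s^2$.

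For an integer node $j\geq 1$,
$$|\nu_j|=\frac{2(q!)^2}{(q-j)!\,(q+j)!}\cdot\frac1{(4j^2-1)(16j^2-1)}\le\frac2{45j^4}.$$
The product formula $\prod_{i\ge1}(1-s^2/i^2)=\sin(\pi s)/(\pi s)$ gives $4/3\le\nu_{1/4}\le3/2$ and $|\nu_{1/2}|\le\pi/6$. Therefore
$$\sum_s|\nu_s|(1+s)\le1+\frac{15}8+\frac\pi4+\frac2{45}\big(\zeta(4)+\zeta(3)\big)\le4,$$
$$\beta\ge\frac13-\frac\pi{12}-\frac2{45}\zeta(3)\ge\frac1{60}.\qquad∎$$

### D.2 The spike

**Lemma D.2.** Let $d\ge d_0$ and $t\ge1$. There are a closed cone $S$, a point $u\in\mathbb S$, and even networks $h_1,h_2,\dots$ such that

- Part 1. $h_r(u)=1$ and $|h_r|\le240$ on $\mathbb S$.
- Part 2. $\mathrm{cost}(h_r)\le500t$ for all large $r$.
- Part 3. $h_r\to0$ uniformly on $\mathbb S\setminus S$, and $\nabla h_r(x)\to0$ for every $x\notin S$.
- Part 4. $\mathrm{vol}(S)\le e^{-\Phi(d,t)/4}$.

*Proof.* Set
$$k=t\sqrt d,\qquad q=\lfloor\min\{k,d-2\}/2\rfloor,\qquad D=2q+1,\qquad J=\lfloor(d-1)/D\rfloor .$$
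Then $JD\ge d/4$. Split $x$ into a scalar $x_0$, blocks $y_1,\dots,y_J\in\mathbb R^D$, and unused coordinates. Let $u$ be the unit vector along $x_0$.

Let $\pi_r$ be finitely supported probability measures on the unit sphere of $\mathbb R^D$ that converge weakly to the uniform measure. Define
$$h_r(x):=\frac k\beta\sum_s\nu_s\cdot\frac1J\sum_{i=1}^J\mathbb E_{a\sim\pi_r}\Big|\langle a,y_i\rangle-\frac{sx_0}k\Big|,$$
$$S:=\{x:\ \|y_i\|\le(q/k)|x_0|\text{ for some }i\}.$$

**Proof of Part 1.** We have $h_r(u)=\beta^{-1}\sum_s\nu_ss=1$. Since $\sum_s\nu_s=0$, we may subtract $|\langle a,y_i\rangle|$ inside each expectation. This gives $|h_r(x)|\le\beta^{-1}|x_0|\sum_s|\nu_s|s\le240$.

**Proof of Part 2.** Fix $s$. The average over $i$ and $a$ has the form in Part 4 of Fact A.2. Its second moment matrix converges to a diagonal matrix with entries $s^2/k^2$, $1/(JD)$ and $0$. Its cost therefore converges to
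$$\max\{s/k,(JD)^{-1/2}\}\le2(1+s)/\sqrt d.$$
Summing over $s$ gives $\limsup_r\mathrm{cost}(h_r)\le60k\cdot8/\sqrt d=480t$.

**Proof of Part 3.** Define $h$ as $h_r$, with the uniform measure in place of $\pi_r$. For uniform $a$, the coordinate $a_1$ has density proportional to $(1-z^2)^{q-1}$. The second derivative of $\Psi(z):=\mathbb E|a_1-z|$ is twice this density. So on $[-1,1]$, $\Psi$ is an even polynomial of degree $2q$.

For $x\notin S$ and $0\le s\le q$, the expectation
$$\mathbb E\Big|\langle a,y_i\rangle-\frac{sx_0}k\Big|=\|y_i\|\,\Psi\Big(\frac{sx_0}{k\|y_i\|}\Big)$$
is thus an even polynomial in $s$ of degree at most $2q$. By Lemma D.1, $h$ vanishes on the open set $\mathbb R^d\setminus S$.

The $h_r$ are uniformly Lipschitz and converge pointwise to $h$, so they converge uniformly on $\mathbb S$. If $x\notin S$, then every $y_i$ is nonzero. The integrands of $\nabla h_r(x)$ are then bounded and almost everywhere continuous in $a$. Weak convergence and differentiation under the integral give $\nabla h_r(x)\to\nabla h(x)=0$.

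**Proof of Part 4.** For uniform $x\in\mathbb S$, the ratio $\|y_i\|^2/(\|y_i\|^2+x_0^2)$ has law $\mathrm{Beta}(D/2,1/2)$. This law stochastically dominates $\mathrm{Beta}(D/2,1)$, so the ratio is at most $\rho^2$ with probability at most $\rho^D$. Hence $\mathrm{vol}(S)\le d(q/k)^D$.

Write $\Phi=\Phi(d,t)=d\log(1+k/d)$.

- If $k\le d$, then $q/k\le1/2$, $D\ge k-3$ and $\Phi\le k$.
- If $k>d$, then $q/k\le(1+k/d)^{-1}$ and $D\ge d-3$.

In both cases $(q/k)^D\le e^{-\Phi/2}$ for large $d$. By Fact A.1, we also have $d\le e^{\Phi/4}$ for large $d$. ∎

## E Hiding the Spike

In this section, we show that exact gradients do not locate the spike.

**Lemma E.1.** Suppose the following conditions hold.

- $d\ge d_0$, $\kappa\ge4$, $0<\delta\le10^{-3}$, and $t:=\kappa/(3000\delta)$.
- A randomized algorithm makes at most $T$ queries to $\nabla g$ and outputs $\widehat x\in\mathbb S$.
- For every even network $g$ with cost at most $\kappa$ and $g^*\in[1/2,2]$, it achieves $g(\widehat x)\ge g^*-\delta$ with probability at least $2/3$.

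Then $T+1\ge0.1\,e^{\Phi(d,t)/4}$.

*Proof.* Since $t\ge1$, we may take $S,u,h_r$ from Lemma D.2. Suppose the conclusion fails. Then $(T+1)\mathrm{vol}(S)\le0.1$.

**The random network.** On $\mathbb S$, we have $\mathbb E|\langle\omega,x\rangle|/\mu_0=1$, and $\|\mathbb E\omega\omega^\top\|^{1/2}/\mu_0\le\sqrt{\pi/2}$. Discretizing $\omega$ gives an even network $g_0$ of cost at most $1.5$ with $|g_0-1|\le\delta/4$ on $\mathbb S$.

Fix a dense sequence $a_1,a_2,\dots$ in $\mathbb S$. Let $Z_j$ be independent standard Gaussians, and let $O$ be an independent uniformly random rotation. Define
$$g_r(x):=g_0(x)+\frac\delta{40}\sum_{j\le r}2^{-j}Z_j|\langle a_j,x\rangle|+3\delta\,h_r(Ox).$$

By Markov's inequality, $\sum_j2^{-j}|Z_j|\le10$ with probability at least $0.9$. On this event the middle term has cost at most $\delta/4$. For all large $r$, Lemma D.2 then gives

- $\mathrm{cost}(g_r)\le1.5+\delta/4+\kappa/2\le\kappa$;
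- $1+2.5\delta\le g_r^*\le2$;
- $g_r(x)\le1+\delta$ whenever $x\in\mathbb S$ and $Ox\notin S$.

The algorithm can succeed on such a network only if $O\widehat x\in S$. Hence, for all large $r$,
$$\Pr[O\widehat x\in S]\ge0.9\cdot\tfrac23=0.6.\tag{2}$$

**Fixed queries.** We have $\nabla g(cx)=\mathrm{sign}(c)\nabla g(x)$. So we may assume that the algorithm makes exactly $T$ queries, which are nonzero and pairwise nonparallel.

Fix $O$ and such a tuple $X=(x_1,\dots,x_T)$. The vector $(\nabla g_r(x_i))_{i\le T}$ is Gaussian. Call its mean $M_r(X)$ and its covariance $\Sigma_r(X)$. The matrices $\Sigma_r(X)$ converge to a matrix $\Sigma(X)$, whose quadratic form at $(z_1,\dots,z_T)$ is
$$\Big(\frac{\delta}{40}\Big)^2\sum_{j\ge1}4^{-j}\Big\langle a_j,\ \sum_i\mathrm{sign}(\langle a_j,x_i\rangle)z_i\Big\rangle^2 .$$

We claim that $\Sigma(X)\succ0$. Suppose the form vanishes. Each open cell cut out by the hyperplanes $x_i^\perp$ contains a spanning set of the $a_j$. So $\sum_i\sigma_iz_i=0$ for the sign vector $\sigma$ of every cell. The hyperplanes are distinct, so for each $i$ there are two cells whose signs differ only at $i$. Subtracting their equations gives $z_i=0$, which proves the claim.

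Moreover, if $Ox_i\notin S$ for all $i$, then Part 3 of Lemma D.2 gives $M_r(X)\to M(X):=(\nabla g_0(x_i))_{i\le T}$.

**Adaptive queries.** Fix also the random seed of the algorithm. A list of answers $y\in\mathbb R^{dT}$ now determines the queries $X(y)$ and the output. Let $\varphi(\,\cdot\,;M,\Sigma)$ denote the Gaussian density.

Each query is a function of the earlier answers. Conditioning on these answers therefore imposes the same linear equations on $Z$ as it would for fixed queries. Multiplying the conditional densities shows that, on the set where $\Sigma_r(X(y))\succ0$, the list of answers has density
$$p_r(y)=\varphi\big(y;M_r(X(y)),\Sigma_r(X(y))\big).$$
By the same factorization, $p(y):=\varphi(y;M(X(y)),\Sigma(X(y)))$ integrates to $1$. It does not depend on $O$.

Let $\mathcal E_O$ be the set of lists $y$ for which all queries and the output lie outside $O^{-1}S$. For each $y\in\mathcal E_O$, we have $\Sigma_r(X(y))\succ0$ for large $r$, and $p_r(y)\to p(y)$. Fatou's lemma gives
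$$\liminf_{r\to\infty}\Pr[\mathcal E_O\mid O,\text{seed}]\ge\int_{\mathcal E_O}p(y)\,\mathrm dy .$$

For each fixed $y$, a union bound gives $\Pr_O[y\in\mathcal E_O]\ge1-(T+1)\mathrm{vol}(S)\ge0.9$. Average over $O$ and the seed, and apply Fatou's lemma again. We obtain $\liminf_r\Pr[O\widehat x\notin S]\ge0.9$, which contradicts (2). ∎

## F Embedding into Softmax-ReLU Regression

In this section, we turn an even network into an admissible instance.

**Lemma F.1.** Let $\kappa\ge4$, $m\ge d+2$ and $\lambda\ge64$. For every even network $g$ of cost at most $\kappa$, there is an instance such that

- Part 1. The instance is $200\kappa^2$-admissible. The data given to the algorithm do not depend on $g$, and $C(x)$ is a fixed function of $x$ and $\nabla g(x)$.
- Part 2. Suppose $g^*\in[1/2,2]$, $\delta\le1/4$, and
$$\frac{42}{\lambda m}+2\lambda m^2\epsilon\le\frac\delta7.\tag{3}$$
Then every $\epsilon$-minimizer $\widehat x$ is nonzero and satisfies $g(\widehat x/\|\widehat x\|)\ge g^*-\delta$.

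*Proof.* Let $U\in\mathbb R^{m\times(d+1)}$ have orthonormal columns, each orthogonal to the all-ones vector. We realize
$$G(x)=U\begin{pmatrix}g(x)\\x\end{pmatrix},\qquad b=Ue_1,\qquad W=\sqrt\lambda\,I .$$

**Proof of Part 1.** We need a network for the identity map whose Jacobian is well conditioned even on the boundaries between regions. For $s\in\{1,\dots,4d\}$, let
$$v_s:=(s,s^2,\dots,s^d)/(4d)^{d+1},\qquad\text{so that}\qquad\|v_s\|\le\frac1{4\sqrt d}.$$
Let $\mathcal R_i$ consist of the $8d$ vectors $e_i\pm v_s$. Then
$$x_i=\frac1{8d}\sum_{a\in\mathcal R_i}\big(\phi(\langle a,x\rangle)-\phi(-\langle a,x\rangle)\big).$$
The first layer of this block has norm at most $4\sqrt d+\sqrt d$, and the second has norm $1/(2\sqrt d)$. So its cost is at most $2.5$.

Fix $x\ne0$. For each choice of sign, $\langle e_i\pm v_s,x\rangle$ is a nonzero polynomial in $s$ of degree at most $d$. Hence at least $3/4$ of the vectors in $\mathcal R_i$ are not orthogonal to $x$. This has two consequences.

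- At least $3/8$ of the units in the block are active.
- Row $i$ of its Jacobian is $\alpha_ie_i$, with $\alpha_i\ge3/4$, plus a vector of norm at most $1/(4\sqrt d)$. Its least singular value is therefore at least $1/2$.

Appending the row $\nabla g(x)^\top$ and applying $U$ gives $\sigma_{\min}(C(x))\ge1/2$.

Next we add units that change neither $G$ nor $C$. For each output, add two identical units with opposite weights into that output. This gives $A_2$ rank $m$, and $A_1$ already has rank $d$. Then add copies of the identity block with zero outgoing weights, until $n\ge4m$ and at least $n/3$ units are active at every $x\ne0$.

Scale the added units down. By Fact A.2, the total cost is then at most $2\kappa+3\le3\kappa$. Balance the two layers and set
$$R^2=5\kappa,\quad f=\lambda,\quad l=(\lambda-20)/4,\quad\xi=4,\quad\theta=1/3 .$$
All conditions of Definition 3 hold, with $R^4(16+f)/l=100\kappa^2\frac{\lambda+16}{\lambda-20}\le200\kappa^2$.

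**Proof of Part 2.** Since $b$ is orthogonal to the all-ones vector, $\nabla F_0(0)=-b/m$. Put $\tau:=14/(\lambda m)\le1/2$. For $\|z\|\le1/2$, Part 1 of Lemma B.1 gives
$$\Big|F(0)-F(z)-\frac{\langle b,z\rangle}m+\frac\lambda2\|z\|^2\Big|\le\frac{\lambda\tau}2\|z\|^2 .\tag{4}$$

Define $\Gamma(s):=\phi(s)^2/(1+\phi(s)^2)$ and the normalized gain $I(x):=2\lambda m^2(L_{\rm reg}(0)-L_{\rm reg}(x))$. For $\omega\in\mathbb S$ and $\rho\ge0$, the output $z=G(\rho\omega)$ satisfies $\phi(\langle b,z\rangle)^2=\Gamma(g(\omega))\|z\|^2$. Maximizing the two quadratic bounds in (4) over $\|z\|$ yields
$$\frac{\Gamma(g(\omega))}{1+\tau}\le\max_{\rho\ge0}I(\rho\omega)\le\frac{\Gamma(g(\omega))}{1-\tau}.$$
The left bound is attained at $\|z\|\le1/(\lambda m)$, where (4) applies. The right bound uses that $I\ge0$ forces $\|z\|\le1/2$, by Part 2 of Lemma B.1.

An $\epsilon$-minimizer thus has $I(\widehat x)\ge\Gamma(g^*)-\tau-2\lambda m^2\epsilon>0$, so $\widehat x\ne0$. Furthermore,
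$$\Gamma\big(g(\widehat x/\|\widehat x\|)\big)\ge\Gamma(g^*)-3\tau-2\lambda m^2\epsilon\ge\Gamma(g^*)-\frac\delta7\ge\Gamma(g^*-\delta),$$
where the first step uses $\Gamma/(1-\tau)\le\Gamma+2\tau$, the second is (3), and the third uses $\Gamma'\ge1/7$ on $[1/4,2]$. Since $\Gamma$ is strictly increasing on $[0,\infty)$ and zero elsewhere, the claim follows. ∎

## G Main Result

In this section, we combine the previous lemmas.

### G.1 Proof of Theorem 9

**Proof of Part 1.** This follows from Part 2 of Lemma B.1.

**Proof of Part 2.** Let $\eta=\epsilon m^2/50$. By (1), we may apply Lemma C.1 to $WG/\sqrt{Nl}$ with $\delta=\eta/\sqrt N$. This uses $e^{O(E)}$ evaluations. Undo the scaling and extend the estimate by positive homogeneity. We obtain $\widehat G$ such that, for all $x$,
$$\|W(\widehat G(x)-G(x))\|\le\eta\sqrt l\,\|x\|\le\eta\|WG(x)\|.$$

Output a minimizer $\widehat x$ of $F\circ\widehat G$, and let $x^*$ minimize $L_{\rm reg}$. By Part 2 of Lemma B.1, both $\|W\widehat G(\widehat x)\|$ and $\|WG(x^*)\|$ are at most $3/m$. Since $\eta\le1/4$, both $\|WG\|$ and $\|W\widehat G\|$ are at most $4/m$ at each of the two points.

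By Part 3 of Lemma B.1, $F\circ G$ and $F\circ\widehat G$ differ by at most $24\eta/m^2$ at each of these points. Hence $L_{\rm reg}(\widehat x)\le L_{\rm reg}(x^*)+48\eta/m^2\le L_{\rm reg}(x^*)+\epsilon$.

**Proof of Part 3.** Set
$$\kappa=\sqrt{N/200},\qquad\lambda=\max\{64,(\epsilon m^3)^{-1/2}\},\qquad\delta=308\,\lambda m^2\epsilon .$$
Then $\kappa\ge4$, and (3) holds because $1/(\lambda m)\le\lambda m^2\epsilon$. Also, $\delta=308\max\{64\epsilon m^2,\sqrt{\epsilon m}\}\le10^{-3}$ if $c_0$ is small enough.

By Lemma F.1, a regression algorithm with $Q$ queries gives a maximization algorithm with $Q$ queries. Lemma E.1 and Fact A.1 yield $\log Q=\Omega(\Phi(d,t))$, where $t=\kappa/(3000\delta)$.

Let $Y=\sqrt N/(\epsilon m^2\sqrt d)$. Since $N/(\epsilon md)\ge Y$, we have $t/\sqrt d=\Omega(\min\{Y,\sqrt Y\})$. Finally, $\log(1+\sqrt Y)\ge\frac12\log(1+Y)$, so $\Phi(d,t)=\Omega(E)$. ∎

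### G.2 Proof of Corollary 10

Let $d_1=\epsilon^{-1/2}$ and $d_2=(\sqrt N/\epsilon)^{2/5}$. The claimed rate is $d_1\log(1+d_2/d_1)$.

For the upper bound, Part 1 of Theorem 9 lets us assume $d\le m\le d_1$. Then
$$E\le d\log\big(1+(d_2/d)^{5/2}\big)\le\tfrac52d\log(1+d_2/d)\le\tfrac52d_1\log(1+d_2/d_1),$$
where the first step uses $m\ge d$, and the last uses monotonicity in $d$.

For the lower bound, take $m=\lfloor\sqrt{c_0}\min\{d_1,d_2\}\rfloor$ and $d=m-2$. For small $\epsilon$, Part 3 of Theorem 9 applies, and $E\ge d\log(1+d_2/m)$.

- If $d_2\le d_1$, then $E=\Omega(d_2)$, and $d_2\ge d_1\log(1+d_2/d_1)$.
- If $d_2>d_1$, then $d=\Omega(d_1)$ and $d_2/m\ge d_2/d_1$.

Both cases give the claimed rate. ∎

## H Running Time

In this section, we prove Theorem 12.

### H.1 Grid search

We may assume $d\le m\le\epsilon^{-1/2}$. By (1) and Lemma B.1, a minimizer lies in the ball of radius $3/(m\sqrt l)$. Let $\eta=\epsilon m^2/12$. A cubic grid with $(O(\sqrt N/\eta))^d$ points comes within $\eta/(m\sqrt{Nl})$ of every point of this ball.

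By (1) and Part 3 of Lemma B.1, some grid point is an $\epsilon/2$-minimizer. Evaluate the loss at every grid point to precision $\epsilon/4$, and return the best point. Since $m\log(1/(\epsilon m^2))\le\epsilon^{-1/2}$, the grid has $N^{O(1/\sqrt\epsilon)}$ points. This proves Part 1.

### H.2 Reduction from 3-SAT

Consider a formula with $v$ variables and $M$ clauses, in which each variable occurs between $1$ and $\Delta$ times. Thus $v\le3M\le\Delta v$. Suppose that either the formula is satisfiable or every assignment violates at least $\gamma M$ clauses.

**Encoding.** Split the variables into $d'=\lceil v/p\rceil$ groups of size at most $p$, and let $s=2^p$. Encode an assignment as a point $z\in\{0,\dots,s-1\}^{d'}$.

Suppose the literals of clause $j$ lie in groups $i_1,i_2,i_3$. Then the integer $\ell_j(z):=z_{i_1}+sz_{i_2}+s^2z_{i_3}$ determines whether the clause is violated. Let $\psi_j:\{0,\dots,s^3-1\}\to\{0,1\}$ indicate a violation. Extend $\psi_j$ to $\mathbb R$ by linear interpolation, keeping it constant beyond the endpoints. Define
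$$V(z):=\sum_{j=1}^M\psi_j(\ell_j(z))+\Delta ps^2\sum_{i=1}^{d'}\mathrm{dist}\big(z_i,\{0,\dots,s-1\}\big).$$

The first sum is $\Delta ps^2$-Lipschitz in each coordinate. Rounding $z$ to the nearest assignment therefore does not increase $V$. So the minimum of $V$ over $\mathbb R^{d'}$ is the least number of violated clauses.

**The network.** Let $\sigma=s\lceil\sqrt v\rceil$ and $d=d'+1$. For $x=(x_0,y)$ with $x_0\ne0$, put
$$g(x):=|x_0|\Big(1-\frac{V(\sigma y/x_0)}{\gamma M}\Big).$$

Each univariate function in $V$ is piecewise linear, with opposite slopes at $\pm\infty$. It therefore equals a constant of size $s^{O(1)}$ plus $O(s^3)$ terms $\beta_e|\cdot-e|$, where $|\beta_e|\le1$ and $0\le e\le s^3$. So $g$ extends to an even network on $\mathbb R^d$.

The multiples of $|x_0|$ merge into one unit of cost $(\Delta s)^{O(1)}/\gamma$. There are at most $Ms^{O(1)}$ other units, and they satisfy the following bounds.

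- Their coefficient vector has norm at most $(\Delta s)^{O(1)}/(\gamma\sqrt M)$.
- The $x_0$-column of their first layer has norm at most $s^{O(1)}\sqrt M$.
- In the rest of their first layer, every row and column has $\ell_1$ norm at most $(\Delta s)^{O(1)}\sqrt M$. The same bound therefore holds for its spectral norm.

Hence $\mathrm{cost}(g)\le(\Delta s)^{O(1)}/\gamma$.

If $z$ satisfies the formula, then $x=(1,z/\sigma)$ has $\|x\|\le\sqrt2$ and $g(x)=1$. So $g^*\in[1/\sqrt2,1]$. If the formula is unsatisfiable, then $g\le0$ everywhere.

**The instance.** Apply Lemma F.1 with
$$m=4(d+1),\quad U=\tfrac12(I;I;-I;-I),\quad\lambda=64,\quad\delta=\tfrac14,\quad\epsilon=10^{-4}/m^2 .$$
Condition (3) holds once $m\ge30$. The slack $3\kappa<R^2$ allows all rescalings to be rational, so the instance can be built in time $\mathrm{poly}(v,s)$. An $\epsilon$-minimizer $\widehat x$ has $g(\widehat x)>0$ if and only if the formula is satisfiable.

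**Parameters.** There is an absolute constant $a$ such that the instance is $s^a$-admissible whenever $s\ge\Delta/\gamma$.

- For Part 2, take $\gamma=1/M$, $p=\lceil\log_2(\Delta M)\rceil$ and $N=s^a$.
- For Part 3, $\gamma$ and $N$ are constants. Take the largest $p$ with $2^{ap}\le N$. Then $s\ge\Delta/\gamma$ once $N\ge N_1$.

In both cases the instance has size $\mathrm{poly}(v)$, $\log N=O(p)$, and $\epsilon^{-1/2}=100m=O(v/p)$. An algorithm with running time $N^{c/\sqrt\epsilon}\mathrm{poly}(\text{input size})$ would therefore decide the formula in time $2^{O(cv)}\mathrm{poly}(v)$. For small enough $c$, this contradicts Assumption 11. ∎
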